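# Graph-Structured Sparse Recovery in Linear Time per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic recovery algorithm for the weighted graph model of Hegde, Indyk, and Schmidt. Each iteration takes a constant number of matrix-vector products and time linear in the size of the graph. This lowers the running time in their recovery theorem from $O\big((T_X+|E|\log^3 d)\log\frac{\|\beta\|}{\|e\|}\big)$ to $O\big((T_X+|E|)\log\frac{\|\beta\|}{\|e\|}\big)$ on every weighted graph. The output model is the same, and the error and sample complexity are the same up to constant factors. The main ingredient is a linear-time $(2+\varepsilon)$-approximation for the prize-collecting Steiner tree problem and its version with $g$ trees.

## 1. Introduction

The nonzero coefficients of a sparse signal often form a few clusters in a known graph, such as the pixel grid of an image. Using this structure reduces the number of observations needed for recovery. It also makes recovery more expensive, because selecting the best coefficients becomes a Steiner tree problem.

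Hegde et al. (2015a) introduced the weighted graph model (WGM) for such signals. A vector $\beta\in\mathbb R^d$ is in the $(G,s,g,B)$-WGM if its support lies in a forest of $G$ with at most $s$ nodes, $g$ trees, and weight $B$. Suppose we observe

$$y=X\beta+e, \tag{1}$$

where $X\in\mathbb R^{n\times d}$ has a restricted isometry property (RIP) for the model. Their main result (Theorem 12) shows that Graph-CoSaMP finds a $\widehat\beta$ in the $(G,5s,g,5B)$-WGM with $\|\beta-\widehat\beta\|=O(\|e\|)$. It uses $O(\log(\|\beta\|/\|e\|))$ iterations of cost $O(T_X+|E|\log^3d)$, where $T_X$ is the cost of a matrix-vector product.

We obtain this guarantee with iterations of cost $O(T_X+|E|)$ (Theorem 6). The work on the graph in an iteration is therefore within a constant factor of reading it. The three logarithms in the earlier bound come from a search for a Lagrange multiplier, from numerical precision, and from priority queues and related data structures. We remove them in two steps.

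- **One Steiner computation per iteration.** We set the multiplier from the current residual. A single penalized thresholding step then replaces the head and tail projections and their binary searches.
- **Moat growing in linear time.** We give a variant of the Goemans–Williamson (GW) scheme that spends constant amortized time per edge. Its running time does not contain even the inverse-Ackermann factor of general set union.

The result is an asymptotic bound on the word RAM. We have not optimized constants and make no claim about practical speed.

### 1.1. Related work

**Structured sparsity.** Model-based compressive sensing is due to Baraniuk et al. (2010). Hegde et al. (2015b) extended it to approximate head and tail projections. The WGM projections of Hegde et al. (2015a) were later used for other objectives, for instance by Chen & Zhou (2016). For rooted subtrees of complete trees, Huang et al. (2017) give linear-time projections, with a restriction on the sparsity in the tail case. To our knowledge, the bound of Hegde et al. (2015a) was the best known for general graphs and general model-RIP matrices.

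Our outer loop is iterative hard thresholding (Blumensath & Davies, 2009) with a decreasing penalty. Such continuation schemes are well known for ordinary sparsity (Xiao & Zhang, 2013; Jiao et al., 2017). In our setting the penalized problem is solved only to within a constant factor.

**Prize-collecting Steiner trees.** Moat growing gives a 2-approximation (Goemans & Williamson, 1995; Johnson et al., 2000; Feofiloff et al., 2010). Better ratios are possible in polynomial time (Ahmadi et al., 2024). Cole et al. (2001) obtain ratio $2+1/\mathrm{poly}(d)$ in time $O(|E|\log^2d)$. Hegde et al. (2015a) obtain ratio 2 in time $O(\alpha|E|\log d)$ for $\alpha$-bit inputs, and we use their rule of stopping at $g$ active clusters. We know of no earlier linear-time $(2+\varepsilon)$-approximation for this problem on general graphs.

Three further ideas have precedents:

- Changing the activity of clusters only at geometrically spaced times appears in distributed Steiner forest algorithms (Lenzen & Patt-Shamir, 2014; Coupette et al., 2024).
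- We choose these times by an averaging argument in the style of region growing (Leighton & Rao, 1999).
- Thorup (1999) and Le & Solomon (2022) use a minimum spanning tree as the union tree of the Gabow–Tarjan structure. Our clusters need not be subtrees of that tree, and Lemma 13 handles this difference.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm. The vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere. The graph $G=(V,E)$ is undirected, with $V=[d]$. A forest $F$ has node set $V_F$, and it is a *$g$-forest* if it has exactly $g$ trees. Functions on nodes or edges extend to sets by summation. We denote edges by $f$ and reserve $e$ for the noise.

Integers are stored on a word RAM with multiplication, whose words can hold the input integers and indices. Arithmetic and comparisons on real inputs have unit cost, as does rounding a polynomially bounded real to an integer. The quantity $T_X\ge n+d$ bounds the cost of multiplying by $X$ or $X^T$.

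## 3. The weighted graph model

Fix edge weights $w\ge0$, integers $1\le g\le s\le d$, and a budget $B>0$.

**Definition 1** (WGM; Hegde et al., 2015a). The supports of the $(G,s,g,B)$-WGM are the sets $V_F$, where $F\subseteq G$ is a forest with at most $s$ nodes, at most $g$ trees, and $w(F)\le B$. We denote this family by $\mathbb M$. A vector is in the model if it vanishes outside some $S\in\mathbb M$.

We measure the size of an arbitrary forest by

$$\sigma(F)=\frac{|V_F|}{s}+\frac{w(F)}{B}.$$

A vector supported on a $g$-forest with $\sigma(F)\le a$ is in the $(G,as,g,aB)$-WGM.

**Definition 2** (Model-RIP). The matrix $X$ has the model-RIP with constant $\delta$ if

$$(1-\delta)\|u\|^2\le\|Xu\|^2\le(1+\delta)\|u\|^2$$

for every $u$ supported on a union of two sets in $\mathbb M$.

It suffices that these inequalities hold on the $(G,2s,2g,2B)$-WGM. For fixed $\delta$, a normalized Gaussian matrix with $O(s+\log|\mathbb M|)$ rows has this property with high probability (Baraniuk et al., 2010). Thus the sample complexity is unchanged.

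The hypothesis printed in Theorem 12 of Hegde et al. (2015a) enlarges $s$ and $B$ but not $g$. We read it as covering sums of model vectors, as the framework used in its proof requires. This reading is necessary. On a long path with $g=1$, take orthonormal columns and replace the last by a copy of the first. The matrix is an isometry on every short subpath, but recovery is impossible.

## 4. The prize-collecting Steiner forest problem

We follow the terminology of Hegde et al. (2015a).

**Definition 3** (PCSF). Given edge costs $c$, node prizes $\pi$, and an integer $g\in[d]$, find a $g$-forest $F$ minimizing $c(F)+\pi(V\setminus V_F)$.

The case $g=1$ is the unrooted prize-collecting Steiner tree problem.

**Theorem 4.** *Let the costs be positive integers and the prizes nonnegative integers, all at most $U$. Let $0<\eta\le 1/2$. There is a deterministic algorithm that returns a $g$-forest $F$ such that, for every forest $F^*$ with at most $g$ trees and node set $V^*$,*

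$$\tfrac12c(F)+(1-\eta)\,\pi(V^*\setminus V_F)\;\le\;(1+\eta)\,c(F^*)+\pi(V_F\setminus V^*). \tag{2}$$

*Its running time is $O\big(\eta^{-1}\log(1/\eta)\,(|E|+d)+\eta^{-1}\log U\big)$.*

Adding $\pi(V\setminus(V_F\cup V^*))$ to both sides shows that $F$ is a $(2+2\eta)$-approximation for PCSF. Recovery needs the stronger form (2), in which nodes outside both forests play no role. The total prize of those nodes can far exceed the energy of the signal. For $\eta=0$, inequality (2) is a rearrangement of the guarantee in Theorem 5 of Hegde et al. (2015a).

We prove Theorem 4 in Appendix C.

## 5. Sparse approximation with the WGM

We use Theorem 4 to threshold a vector $b$ at a penalty level $\lambda>0$. Capping and rounding keep all integers small, whatever the dynamic range of $b$ and $w$.

**Algorithm 1: Threshold$(b,\lambda,\varepsilon)$**

1. Set $\eta=\varepsilon/30$ and $R=\lceil s/\eta\rceil$. Discard the edges with $w(f)>B$.
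2. Set $c(f)=\lceil R(1/s+w(f)/B)\rceil$ and $\pi(v)=\lfloor R\min(b_v^2/\lambda,\,3)\rfloor$.
3. Return the $g$-forest of Theorem 4.

**Theorem 5.** *Let $0<\varepsilon\le1$. Threshold returns a $g$-forest $F$ in time $O(\varepsilon^{-1}\log(2/\varepsilon)(|E|+d))$. Suppose that $b=\beta+z$, where $\beta$ is in the $(G,s,g,B)$-WGM and $\|z_S\|^2\le\varepsilon\lambda/30$ for all $S\in\mathbb M$. Then*

$$\sigma(F)\le4+\varepsilon\qquad\text{and}\qquad\|\beta-b_{V_F}\|\le2.4\sqrt\lambda .$$

The proof is in Appendix B.

## 6. Application to sparse recovery

While the residual is well above the noise level, the RIP makes it a good estimate of the current error. This estimate supplies a suitable $\lambda$.

**Algorithm 2: Recover$(y,X,G,s,g,B,\varepsilon,J)$**

1. Set $\widehat\beta=0$.
2. Repeat $J$ times:
   - Set $r=\|y-X\widehat\beta\|$. If $r=0$, return $\widehat\beta$.
   - Set $b=\widehat\beta+X^T(y-X\widehat\beta)$ and $F=\text{Threshold}(b,r^2/100,\varepsilon)$.
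   - If $\sigma(F)>4+\varepsilon$ or $\|y-Xb_{V_F}\|>r/2$, return $\widehat\beta$.
   - Set $\widehat\beta=b_{V_F}$.
3. Return $\widehat\beta$.

**Theorem 6** (Main theorem). *Let $0<\varepsilon\le1$, let $\beta$ be in the $(G,s,g,B)$-WGM, and let $X$ have the model-RIP with constant $\delta\le\sqrt\varepsilon/500$. Let $y$ be given by (1) for an arbitrary $e$. Then Recover returns a $\widehat\beta$ in the $(G,(4+\varepsilon)s,g,(4+\varepsilon)B)$-WGM with*

$$\|\beta-\widehat\beta\|\le2^{1-J}\|\beta\|+\frac{206}{\sqrt\varepsilon}\,\|e\|.$$

*It is deterministic and takes time $O\big(J\,(T_X+\varepsilon^{-1}\log(2/\varepsilon)(|E|+d))\big)$.*

*In particular, for $e\ne0$, take $\varepsilon=1$ and $J=\lceil\log_2(2+\|\beta\|/\|e\|)\rceil$. Then $\widehat\beta$ is in the $(G,5s,g,5B)$-WGM, satisfies $\|\beta-\widehat\beta\|\le208\|e\|$, and is found in time*

$$O\Big((T_X+|E|)\,\log\Big(2+\frac{\|\beta\|}{\|e\|}\Big)\Big).$$

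The algorithm does not use $\|e\|$, and any larger $J$ also gives the error bound. The factor $4+\varepsilon$ is close to what the earlier tail projection allows after tuning, so the improvement we claim is in the running time. The proof is in Appendix A.

## A. Sparse recovery with the WGM

We derive Theorem 6 from Theorem 5. Two standard decomposition arguments extend the RIP to larger forests.

**Lemma 7.** *If $F$ has at most $g$ trees, then $V_F$ is a union of at most $1+2\sigma(F)$ sets in $\mathbb M$.*

*Proof.* Concatenate Euler tours of the trees into a node sequence $v_0,v_1,\dots$ of length at most $2|V_F|$. Let $\omega_j\le2w(F)$ be the weight traversed up to position $j$. Label position $j$ with $(\lfloor j/s\rfloor,\lfloor\omega_j/B\rfloor)$. Both entries are nondecreasing, so there are at most $1+2\sigma(F)$ labels.

The positions with a given label form an interval of length at most $s$. The edges traversed within this interval have total weight at most $B$. Together with its nodes, they form at most one subtree of each tree of $F$. ∎

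**Lemma 8.** *Let $X$ have the model-RIP with constant $\delta$, and let $h$ be supported on a union of 12 sets in $\mathbb M$. Put $z=(X^TX-I)h+X^Te$. Then*

$$\big|\|Xh\|^2-\|h\|^2\big|\le12\delta\|h\|^2,$$

*and for all $S\in\mathbb M$,*

$$\|z_S\|\le\sqrt{12}\,\delta\|h\|+\sqrt{1+\delta}\,\|e\|.$$

*Proof.* The principal submatrix of $X^TX-I$ on a union of two sets in $\mathbb M$ has norm at most $\delta$. Hence $|\langle u,(X^TX-I)u'\rangle|\le\delta\|u\|\|u'\|$ for model vectors $u,u'$.

Write $h=h_1+\dots+h_{12}$ as a sum of disjointly supported model vectors, so that $\sum_i\|h_i\|\le\sqrt{12}\|h\|$. Summing the inequality over all pairs $h_i,h_j$ gives the first claim. For a unit vector $u$ supported on $S$, we have

$$\langle u,z\rangle\le\delta\sum_i\|h_i\|+\|Xu\|\|e\|,$$

which gives the second. ∎

*Proof of Theorem 6.* Every iterate is zero or is supported on a $g$-forest with $\sigma\le4+\varepsilon\le5$. This proves the claim about the output model. By Lemma 7, the error $h=\beta-\widehat\beta$ is supported on a union of 12 sets in $\mathbb M$. Since $12\delta\le0.024$, Lemma 8 shows that every iterate and its residual norm $r$ satisfy

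$$\|h\|\le1.02\,\|Xh\|\le1.02\,(r+\|e\|). \tag{3}$$

Consider an iteration with $r>0$ and $\|e\|\le\sqrt\varepsilon\,r/200$. Then $\|h\|\le1.03r$, and $b=\beta+z$ for the vector $z$ of Lemma 8. For all $S\in\mathbb M$,

$$\|z_S\|\le\Big(\frac{1.03\sqrt{12}}{500}+\frac{1.001}{200}\Big)\sqrt\varepsilon\,r\le\frac{\sqrt\varepsilon\,r}{60}.$$

With $\lambda=r^2/100$, this gives $\|z_S\|^2\le\varepsilon\lambda/30$. Theorem 5 yields $\sigma(F)\le4+\varepsilon$ and $\|\beta-b_{V_F}\|\le0.24r$. Lemmas 7 and 8 now apply to $\beta-b_{V_F}$, so

$$\|y-Xb_{V_F}\|\le1.02\cdot0.24r+\|e\|\le r/2 .$$

Thus the new iterate is accepted.

It follows that an early return implies $r\le200\|e\|/\sqrt\varepsilon$. In that case (3) gives $\|h\|\le206\|e\|/\sqrt\varepsilon$. If all $J$ iterates are accepted, then $r\le2^{-J}\|y\|\le2^{-J}(1.02\|\beta\|+\|e\|)$, and (3) gives $\|h\|\le2^{1-J}\|\beta\|+3\|e\|$.

Each iteration consists of $O(1)$ matrix-vector products, $O(n+d)$ further operations, and one call to Threshold. This proves the time bound. ∎

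## B. Thresholding for the WGM

*Proof of Theorem 5.* All costs and prizes are at most $3R=O(d/\varepsilon)$, so Theorem 4 gives the running time.

Let $F^*$ be a forest witnessing that $\beta$ is in the model, with node set $V^*$. None of its edges is discarded. We may assume that it has at most $s-g$ edges. Otherwise, delete edges until $s-g$ remain, which leaves $|V^*|-(s-g)\le g$ trees. Since $s\le\eta R$,

$$c(F^*)\le R\,(2-g/s+\eta).$$

Write $\sigma=\sigma(F)$. The forest $F$ has $|V_F|-g$ edges, so $c(F)\ge R(\sigma-g/s)$. Outside $V^*$ we have $b=z$, and Lemma 7 gives

$$\pi(V_F\setminus V^*)\le R\,\|z_{V_F}\|^2/\lambda\le R\,\eta(1+2\sigma).$$

Put $P=\pi(V^*\setminus V_F)/R$. Substituting these bounds in (2) yields

$$\tfrac12(\sigma-g/s)+(1-\eta)P\le(1+\eta)(2-g/s+\eta)+\eta(1+2\sigma).$$

Therefore

$$(\tfrac12-2\eta)\,\sigma+(1-\eta)P\le2+5\eta .$$

As $\eta\le1/30$, we obtain

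$$\sigma\le\frac{4+10\eta}{1-4\eta}\le4+30\eta=4+\varepsilon,\qquad P\le\frac{2+5\eta}{1-\eta}<2.25 .$$

In particular, no node of $V^*\setminus V_F$ has the capped prize $3R$. Accounting for the rounding gives

$$\|b_{V^*\setminus V_F}\|^2\le\lambda(P+s/R)\le3\lambda .$$

Since $\sigma\le5$, Lemma 7 also gives $\|z_{V_F\cup V^*}\|^2\le12\eta\lambda\le0.4\lambda$. Finally,

$$b_{V_F}-\beta=z_{V_F\cup V^*}-b_{V^*\setminus V_F},$$

and this vector has norm at most $(\sqrt{0.4}+\sqrt3)\sqrt\lambda\le2.4\sqrt\lambda$. ∎

## C. The prize-collecting Steiner forest problem

Section C.1 defines a moat-growing process and proves (2). Section C.2 simulates the process within the time bound of Theorem 4.

### C.1. A GW scheme with checkpoints

Let $K$ be the least power of two with $K\ge6/\eta$. Multiply all costs and prizes by $K$, which does not affect (2). The *period* $p(f)\ge1$ of an edge is the power of two satisfying

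$$Kp(f)\le c(f)<2Kp(f).$$

Define *grid points* by $a_0=0$ and $a_{i+1}=a_i+\ell_i$. Here $\ell_i=1$ if $a_i<K$, and $\ell_i=2^j$ if $K2^j\le a_i<K2^{j+1}$ with $j\ge0$. The $i$-th *window* is $W_i=\{a_i,\dots,a_{i+1}-1\}$. Every power of two is a grid point, and each interval $[2^j,2^{j+1})$ contains at most $K$ grid points. Moreover,

$$\frac{a_i}{2K}\le\ell_i\le1+\frac{a_i}{K},\qquad\text{and}\qquad a_{i+1}\le2a_i\ \text{ for } i\ge1. \tag{4}$$

Each window has a *quota*

$$Q_i=\sum_{f:\ p(f)<a_i}\min\Big(1,\frac{4Kp(f)}{\ell_i}\Big).$$

By (4), an edge contributes at most $\min(1,8K^2p(f)/a_i)$ to $Q_i$. Grouping the grid points into the intervals $[2^jp(f),2^{j+1}p(f))$ gives

$$\sum_iQ_i\le|E|\,K\sum_{j\ge0}\min(1,8K^22^{-j})=O(|E|\,K\log K). \tag{5}$$

#### C.1.1. Algorithm

Each edge is first *waiting*, may later be *open*, and may finally be *closed*. An open edge carries a *load*. The *clusters* are the connected components formed by the closed edges on the node set $V$.

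A cluster is *active* or *inactive* and has an integer *budget*, which is zero if it is inactive. The *deadline* of an active cluster is its budget plus the number of the latest round whose growth stage has been executed, or plus zero if there is none. An open edge is *live* if it has an endpoint in an active cluster.

**Algorithm 3: growth phase**

Initially all edges are waiting, and each $\{v\}$ is active with budget $\pi(v)$. Round $t=0,1,2,\dots$ has three stages.

1. **Grow** (omitted for $t=0$). Decrease the budget of every active cluster by 1. Increase the load of every open edge by the number of its endpoints in active clusters. Two endpoints in the same active cluster count twice.
2. **Test.** Put every live edge whose period divides $t$ in a queue, and test the queued edges one at a time.
   - If a tested edge $f$ has load at least $c(f)$, close it.
   - If this joins two clusters, the merged cluster is active and its budget is the sum of their budgets.
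   - Add to the queue every edge that becomes live through the merger.
3. **Checkpoint.** Let $t\in W_i$. If $W_i$ has had no checkpoint and at most $Q_i$ edges are live, make $t$ its checkpoint $t_i$ and do the following.
   - Deactivate, one at a time, the active clusters with deadline less than $a_{i+2}-1$. Discard their budgets.
   - Open all edges with $p(f)=a_i$, with load 0.

The growth phase stops at the first moment when exactly $g$ clusters are active, even within a stage. Let $t^*$ be the round in which this happens.

A *tree edge* is an edge whose closing merged two clusters. We order tree edges by when they closed. They form a forest in which every cluster, past or present, induces a subtree. A *dead set* is a cluster that was deactivated at some time. A node is *fresh* as long as it belongs to no dead set. Every merger involves an active cluster, so by induction each active cluster contains a fresh node.

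**Algorithm 4: pruning phase**

1. Keep the trees spanning the $g$ active clusters, and root each at a fresh node.
2. Visit the non-root nodes bottom-up. Let $f_u$ be the edge from $u$ to its parent. Delete $u$ and everything below it if both conditions hold:
   - the cluster of $u$ was inactive just before $f_u$ closed;
   - no remaining edge below $u$ is later than $f_u$.
3. Return the remaining $g$-forest $F$.

#### C.1.2. Analysis

We first check that the process is well defined. The next lemma concerns the process run without its stopping rule.

**Lemma 9.**

1. *The load of an edge $f$ is always less than $c(f)+2p(f)\le4Kp(f)$.*
2. *Every window has a checkpoint. In particular, $f$ opens before round $2p(f)$.*
3. *Every active cluster has budget at least 1 before each growth stage.*
4. *A cluster deactivated in round $t$ discards a budget of at most $3t/K$.*

*Proof.* (1) The load is below $c(f)$ when $f$ opens and after every test that leaves it open. The edge is tested whenever a merger makes it live, and at every multiple of $p(f)$ while it is live. So its load grows in at most $p(f)$ rounds before the next test, by at most 2 in each.

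(2) Suppose that $W_i$ has no checkpoint. During $W_i$, only edges with $p(f)<a_i$ can be live. An edge that is live after stage 2 of a round in $W_i$ gains load in the next round. By part 1, this happens in at most $\min(\ell_i,4Kp(f))$ rounds of $W_i$. The average number of live edges after stage 2 is therefore at most $Q_i$. Some round of $W_i$ qualifies as a checkpoint, a contradiction. If $p(f)=a_i$, then $f$ opens in round $t_i<a_{i+1}\le2p(f)$.

(3) We have $t_0=0$. After checkpoint $t_i$, all deadlines are at least $a_{i+2}-1\ge t_{i+1}$. Growth preserves deadlines, and adding a nonnegative budget in a merger cannot decrease them. By induction, the claim holds through round $t_{i+1}$.

(4) A budget discarded at $t_i$ is at most $a_{i+2}-2-a_i=(\ell_i-1)+(\ell_{i+1}-1)$. This is zero for $i=0$. For $i\ge1$, it is at most $3a_i/K\le3t_i/K$ by (4). ∎

Each growth stage with an active cluster consumes budget, so no cluster is active after round $\pi(V)$. The number of active clusters starts at $d\ge g$, never increases, and falls by at most one per event. Hence the stopping moment exists, and $t^*\le\pi(V)$.

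Next we show that Algorithm 4 has the usual properties of GW pruning.

**Lemma 10.** *Every node outside $V_F$ lies in a dead set disjoint from $V_F$. If a dead set $D$ meets $V_F$, then at least two edges of $F$ have exactly one endpoint in $D$.*

*Proof.* The first claim is clear for nodes whose final cluster is inactive. Suppose the pruning rule applies at $u$, and let $D$ be the cluster of $u$ just before $f_u$ closed. This is a dead set. It is the component of $u$ under the tree edges earlier than $f_u$, so it lies in the subtree of $u$ and is disjoint from $V_F$. All remaining edges below $u$ are earlier than $f_u$, so $D$ contains every node deleted at this step.

Now let $D$ be a dead set meeting $V_F$. It contains no root. Its top node $u$ survives, because surviving nodes have surviving parents. Thus $f_u$ is one edge of $F$ leaving $D$.

Let $f$ be the earliest tree edge leaving $D$. It is later than every tree edge inside $D$, and $D$ was an inactive cluster just before $f$ closed. There are two cases.

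*Case 1: $f=f_u$.* Since $u$ was not deleted, some edge of $F$ below $u$ is later than $f_u$. This edge is not inside $D$. The path in $F$ from $u$ to its lower endpoint contains a second edge leaving $D$.

*Case 2: $f\ne f_u$.* Then $f$ joins a node $x\in D$ to a child $x'\notin D$. As $f$ was live when it closed, the cluster of $x'$ was active. So the rule does not apply at $x'$. Each node on the path from $x$ to $u$, other than $u$, has a parent edge inside $D$, which is earlier than $f$. Going up this path, we see that the rule applies at none of them. Since $u$ survives, $f$ belongs to $F$. ∎

We now charge the growth to individual nodes. This accounting is used only in the analysis. Give each node $v$ an account holding $\pi(v)$. When a growth stage lowers a cluster's budget from $\mu$ to $\mu-1$, each fresh node in the cluster pays a $1/\mu$ fraction of its account.

By induction, the budget of an active cluster equals the sum of the accounts of its fresh nodes. These payments therefore total exactly 1. Let $q(v)\le\pi(v)$ be the amount that $v$ has paid when the growth phase stops.

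**Lemma 11.** *If $v$ belongs to a dead set, then $q(v)\ge(1-\eta)\pi(v)$.*

*Proof.* Suppose $v$ ceases to be fresh in round $t$, when its cluster discards budget $L$. If $t=0$, then $\pi(v)=L=0$ by Lemma 9.

Otherwise, the cluster containing $v$ was active in the growth stages of rounds $1,\dots,t$. Its budget fell by 1 in each round and never fell in a merger. At the start of round $\tau$, its budget was thus at most $L+t-\tau+1$. The fraction of $\pi(v)$ left unpaid is at most

$$\prod_{k=L+1}^{L+t}\Big(1-\frac1k\Big)=\frac{L}{L+t}\le\frac3K\le\eta,$$

where we used Lemma 9(4). ∎

**Lemma 12.** *The forest $F$ satisfies (2).*

*Proof.* A *step* is a pair $(\tau,A)$, where $1\le\tau\le t^*$ and $A$ is an active cluster in the growth stage of round $\tau$. For $Z\subseteq V$, let $N(Z)$ count the steps with $A\cap Z\ne\emptyset$. For an edge $f$, let $x(f)$ count the steps in which $A$ contains exactly one endpoint of $f$.

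*The cost of $F$.* The endpoints of a tree edge lie in different clusters until it closes. Each unit of its load is therefore counted in $x(f)$, and $c(f)\le x(f)$.

Fix a growth stage. A cluster meeting $V_F$ meets exactly one tree of $F$, and does so in a subtree. Contracting these subtrees gives a forest with $g$ trees. Suppose it has $k$ nodes from active clusters and $k'$ from inactive clusters. Its degrees sum to $2(k+k'-g)$. Inactive clusters are dead sets, so each has degree at least 2 by Lemma 10. The active degrees thus sum to at most $2(k-g)$. Summing over the rounds gives

$$\tfrac12c(F)\le N(V_F)-gt^*. \tag{6}$$

*The cost of $F^*$.* Consider any edge $f$. By Lemma 9, at most $4p(f)$ steps contribute to $x(f)$ while $f$ is waiting, and at most $c(f)+2p(f)$ while it is open. None contribute after it closes. Hence

$$x(f)\le c(f)+6p(f)\le(1+\eta)c(f).$$

In each round, at most $g$ clusters contain an entire tree of $F^*$. Every other cluster meeting $V^*$ contains exactly one endpoint of some edge of $F^*$. Therefore

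$$N(V^*)-gt^*\le(1+\eta)\,c(F^*). \tag{7}$$

*The prizes.* Suppose a node $v\notin V_F$ pays toward a step $(\tau,A)$. By Lemma 10, it lies in a dead set $D$ disjoint from $V_F$. Since $v$ was fresh at this step, $D$ was deactivated later, and so $A\subseteq D$. Thus $A$ misses $V_F$.

It follows that a step meeting $V_F$ and missing $V^*$ is paid for entirely by nodes of $V_F\setminus V^*$. It also follows that every payment by a node of $V^*\setminus V_F$ goes to a step meeting $V^*$ and missing $V_F$. Steps that meet both sets cancel, so

$$\begin{aligned}N(V_F)-N(V^*)&\le q(V_F\setminus V^*)-q(V^*\setminus V_F)\\&\le\pi(V_F\setminus V^*)-(1-\eta)\,\pi(V^*\setminus V_F).\end{aligned} \tag{8}$$

The second inequality uses Lemmas 10 and 11. Adding (6), (7), and (8) gives (2). ∎

### C.2. A linear-time implementation

We use three deterministic word-RAM results.

- The position of the highest set bit of a word, and hence of the lowest, can be found in constant time (Fredman & Willard, 1993).
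- A minimum spanning forest of a graph with word-sized integer weights can be found in time linear in its numbers of nodes and edges (Fredman & Willard, 1994). Loops and redundant parallel edges can first be removed by radix sorting.
- Let a tree on $d$ nodes be given in advance, and start from singleton sets. An online sequence of $k$ operations, each a find or a union along an edge of this tree, takes $O(d+k)$ time (Gabow & Tarjan, 1985). Adding unused edges extends this to forests.

#### C.2.1. Algorithm

Between checkpoints, loads and tests depend only on which nodes lie in active clusters. We can therefore postpone computing the clusters and their budgets until the next checkpoint.

**Blocks.** A *block* is a cluster as it stood at the most recent checkpoint. Initially the blocks are the singletons. Every merger produces an active cluster, so an inactive cluster is always a single block. We store the following data.

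- Each block has a flag stating whether it now lies in an active cluster.
- A block that was active after the checkpoint stores its deadline at that time and one fresh node.
- An inactive block stores a list of its incident open edges, with one entry per endpoint in the block.

For now, assume that we can look up the block of a node. We implement this operation below.

**Edges.** Each open edge stores its growth rate in $\{0,1,2\}$, the last round in which the rate was set, and its load at that time. Its current load is then available in constant time. Live edges are kept in doubly linked lists, one for each period. A bit mask records the nonempty lists, and a counter records the number of live edges. Waiting edges are also grouped by period.

**Advancing time.** We jump to the next grid point or to the next multiple of the smallest period of a live edge, whichever comes first. The skipped rounds contain no tests and leave the number of live edges unchanged. They therefore contain no checkpoint.

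In a visited round $t$, the mask and the lowest set bit of $t$ identify the lists to test, in constant time per nonempty list. To check the quota, we compute the integer $\ell_iQ_i$ in constant time. This uses prefix sums, over the periods, of the number of edges and of their total period.

**Closing an edge.** We append the edge to a log, together with the round and the flags of its endpoint blocks. If one of these blocks is inactive, we mark it active and scan its list. For each edge on the list that is still open, we update the rate, and we queue the edge if it has just become live. We then discard the list.

**Processing checkpoint $t_i$.**

1. Form the multigraph $H$ whose edges are those logged since the previous checkpoint and whose nodes are the blocks they touch. Compute its minimum spanning forest, using log positions as weights. By Kruskal's rule, this forest consists exactly of the new tree edges. The components of $H$ become new blocks, and all other blocks are unchanged.
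2. Read the new tree edges in order. An edge closed in round $\tau$ with both ends active replaces two deadlines $\theta,\theta'$ by $\theta+\theta'-\tau$. It also lowers the number of active clusters by one. An edge with an inactive end changes neither the deadline nor this number.

   The deadline of a new block is thus the sum of its old deadlines minus the closing rounds of its new tree edges of the first kind. It inherits a fresh node from an old active block. If the count reaches $g$ during this scan, truncate the log there and stop.
3. Keep the active blocks in doubly linked buckets, indexed by the checkpoint at which they would be deactivated if unchanged. If the deadline is $\theta$ and $\theta+1\in W_k$, this index is $\max(i,k-1)$. The leading bits of $\theta+1$ give $k$ in constant time. Replace the old blocks of $H$ by the new blocks in these buckets. Then deactivate the blocks in bucket $i$, stopping if the count reaches $g$.
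4. Scan the edges that were live before the deactivations. Update their rates and their membership in the live lists, and enter them in the lists of newly inactive blocks. Finally, open the edges of period $a_i$ and enter them in the appropriate lists.

**Looking up blocks.** At the start, compute a minimum spanning forest $Y$ of $G$ under the costs $c$. A *fragment* is a component of the edges of $Y$ closed by the most recent checkpoint. Each fragment lies in one block. We maintain the fragments with the Gabow–Tarjan structure on $Y$ and store a block pointer with each fragment. A lookup is then one find operation.

We update this structure just after step 1 of each checkpoint. Call a node *marked* if it is an endpoint of a newly closed edge or of a live edge.

1. For each marked node, look up its old block and obtain its new block from $H$.
2. Perform the unions for the newly closed edges of $Y$.
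3. For each marked node, store its new block with its fragment.

#### C.2.2. Analysis

It remains to show that this update reaches every fragment that needs it, and to bound the total time.

**Lemma 13.** *Consider a checkpoint, before its deactivations, and a cluster $A$ containing a newly closed edge. After the unions, every fragment in $A$ contains a marked node.*

*Proof.* The cluster $A$ is active, because that edge was live when it closed and no deactivation has occurred since. If a fragment $Z$ equals $A$, it contains the endpoints of that edge.

Otherwise, some closed edge $f$ leaves $Z$. By the cycle property, all edges on the path in $Y$ between the endpoints of $f$ cost at most $c(f)$. Some edge $f'$ of this path leaves $Z$. Since $p(f')\le p(f)$, the edge $f'$ has been opened. It is not closed, because it is an edge of $Y$ leaving a fragment. It has an endpoint in the active cluster $A$, so it is live. Its endpoint in $Z$ is marked. ∎

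In clusters without a newly closed edge, neither the block nor the fragments change. By induction, all lookups are correct, and the implementation simulates Algorithm 3.

**Lemma 14.** *Algorithms 3 and 4 can be executed in time $O\big(|E|\,K\log K+d+K\log(KdU)\big)$.*

*Proof.* The simulation ends no later than the first checkpoint at or after the stopping moment. Since $t^*\le\pi(V)\le KdU$, it uses $O(K\log(KdU))$ windows and buckets. Initialization, including the computation of $Y$, fits within the stated bound. We count the remaining operations, treating each find or union as one operation.

*Checkpoints.* At most $Q_i$ edges are live when checkpoint $t_i$ begins. Its cost is $O(1+Q_i)$, plus a constant for each newly closed edge, newly opened edge, and deactivation. Each edge opens and closes at most once. There are at most $d$ deactivations, since each lowers the number of active clusters.

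*Lists of inactive blocks.* An edge enters these lists only when it opens or when it is live at the start of a checkpoint. There are thus at most $2|E|+2\sum_iQ_i$ entries in total, and each is scanned at most once. An edge becomes live only when it opens or through such a scan. So there are $O(|E|+\sum_iQ_i)$ maximal intervals during which an edge is live, summed over all edges. This also bounds the number of tests triggered by mergers.

*Periodic tests.* Between two consecutive periodic tests of $f$ in the same live interval, its load grows by at least $p(f)$. By Lemma 9(1), the edge has at most $4K$ periodic tests, plus one per live interval. The total is $O(K|E|+\sum_iQ_i)$. Every visited round is a grid point or contains a periodic test.

By (5), these counts sum to the stated bound. The Gabow–Tarjan theorem converts the operation count to the same bound on time.

*Pruning.* The truncated log gives the tree edges, their order, and the activity of their endpoints at closing. The fresh nodes stored with the active blocks identify the $g$ final trees and supply their roots. If the stop falls between checkpoints, we use the blocks of the preceding checkpoint for this purpose. One bottom-up traversal, maintaining the latest remaining edge in each subtree, then executes Algorithm 4 in $O(d)$ time. ∎

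*Proof of Theorem 4.* Lemma 12 gives (2). Since $K=\Theta(1/\eta)$, Lemma 14 gives the running time. ∎
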